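\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\val}{\mathrm{val}}

\title{Truthfulness versus Computation in the EU Grant Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency wants to fund a connected group of researchers whose total value passes a threshold and whose average value is high. The winners share the money equally. We ask what a polynomial-time protocol can achieve if it must be truthful for researchers who can conceal, but not invent, their merits and partners.

For additive values, truthfulness alone and polynomial time alone each permit a constant approximation ratio. Together they permit no finite ratio, unless $\mathrm{P}=\mathrm{NP}$, if the protocol is deterministic and the winners receive the whole grant. If the agency may keep part of the grant, we give a polynomial-time group-strategyproof protocol with ratio $O(\log k)$ on every network. Here $k$ is the size of an optimal group, and money kept counts as lost.

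For monotone submodular values, which the agency may query within connected components of the reported network, this remedy fails. On stars with $n$ researchers and polynomially bounded integer values, truthfulness alone permits ratio $2$ and polynomial time alone permits $O(\log n)$. Together they force ratio $n^{1-\epsilon}$ for every fixed $\epsilon>0$, even with randomization, partial grants, and truthfulness only up to a constant factor. Ratio $n+1$ is achievable, so the exponent is optimal.
\end{abstract}

\section{Introduction}

A group that shares a fixed prize wants to be just large enough to win it. Whoever offers the prize usually wants the best group. Kutten, Lavi and Trehan~\cite{KLT} captured this tension in the \emph{EU grant games}. Researchers have values and are nodes of a collaboration network. A consortium is eligible if it is connected and its total value reaches a threshold. The agency prefers a high average value, and the winners divide the grant evenly. The main result of~\cite{KLT} is that a protocol with appeals, the MAGNET game, has strong price of anarchy $2$.

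Consider what this guarantee asks of the participants. To reach a strong equilibrium they must learn the values and links of strangers. They must then solve an NP-hard problem (Section~\ref{sec:issues}). A researcher, like a peer in a distributed system, typically knows only her own value and her own partners. Indeed, \cite{KLT} closes by asking about boundedly rational players with local information. It also asks about grants whose amount can vary, and about researchers whose value depends on their colleagues. We show that these three questions are closely linked.

The standard way to relieve participants of such burdens is a mechanism that is \emph{truthful} and runs in \emph{polynomial time}. Each researcher discloses what she knows, and can never gain by holding something back. We assume that claims are backed by evidence, so holding back is the only way to lie. Our results are summarized below.

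\begin{center}
\begin{tabular}{l|c|c}
 & additive values, & submodular values,\\
 & any network & stars\\ \hline
truthful only & $2$ & $2$\\
polynomial time only & $O(1)$ & $O(\log n)$\\
both, deterministic with a fixed grant & unbounded$^*$ & at least $n^{1-\epsilon}$\\
both, partial grants allowed & $O(\log k)$ & between $n^{1-\epsilon}$ and $n+1$
\end{tabular}

\smallskip
{\small $^*$Unless $\mathrm{P}=\mathrm{NP}$. The right column concerns polynomially bounded integer values, queried within components of the reported network.}
\end{center}

We begin with a fixed grant. A short argument shows that a deterministic truthful mechanism of finite ratio must solve Set Cover exactly (Theorem~\ref{thm:fixed}). The reason is that indispensable researchers can always conceal the partners they do not need.

Our first main result removes this obstacle for additive values (Theorem~\ref{thm:upper}). In the \emph{stipend game}, the agency pays each winner an amount derived from an estimate of the smallest eligible size, and keeps the remainder. The game has one round, runs in polynomial time, and is group strategyproof. Its ratio is logarithmic in the size of the optimal consortium, and constant on networks of bounded diameter. The difficulty is to find an estimate that concealment never improves and that the winners can justify using their own reports alone.

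Our second main result concerns overlapping expertise, modeled by submodular values (Theorem~\ref{thm:lower}). Suppose that the agency can evaluate any set of researchers within one component of the reported network. Then every truthful mechanism with polynomially many evaluations has ratio at least $n^{1-\epsilon}$. This is nearly as bad as funding an arbitrary eligible consortium. The bound allows randomization and partial grants. It needs only one strategic researcher, and it holds even if lying may multiply her income by a constant.

\section{Related Literature}

The closest work is~\cite{KLT}, from which we take the eligibility rule, the objective and the equal split. There the agency compares complete proposals, and the search for a good consortium is left to coalitions of fully informed players. Here the agency does the searching, and the players need no information about one another.

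Whether truthfulness conflicts with efficient computation is a basic question of algorithmic mechanism design~\cite{NR}. For submodular valuations, polynomial gaps are known in public projects~\cite{PSS} and in combinatorial auctions~\cite{D11,DuV,DoV}. Our lower bound owes its outline to Dughmi and Vondr\'ak~\cite{DuV}, who amplify a small gap along a chain of nested hidden sets. Their argument concerns bidders who make payments, and gives a gap with a small fixed exponent. In our setting nobody can be charged. We construct a self-similar family of functions for which the exponent approaches $1$. Theorem~\ref{thm:fixed} is similar in spirit to the unbounded gap that Dobzinski~\cite{D09} found for deterministic mechanisms in an auction setting.

Approximation without payments was put forward in~\cite{PT}. Agents who conceal links appear in~\cite{DG}, and partially verifiable reports go back to~\cite{GL}. Discarding resources to obtain truthfulness is also a known device~\cite{HR,CGG}, as is the stability of coalitions whose members all rank coalitions alike~\cite{FS}. The stipend game combines the last two ideas. What it adds is a ranking whose best element is both good and easy to find.

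Our estimate borrows from network design. Charging clusters at every distance scale follows the moats of Goemans and Williamson~\cite{GW} and the cost shares of Jain and Vazirani~\cite{JV}. Discarding those who cannot pay follows Moulin and Shenker~\cite{MS}, and the logarithm arises as in online Steiner trees~\cite{IW}. We need two further properties: the threshold must be met in full, and the estimate must survive the deletion of all losers.

\section{Two Protocols with Opposing Virtues}

There are $n$ researchers, a grant normalized to $1$, and an integer threshold $T$. Each researcher has a list of colleagues with whom she can work. Two researchers are linked in the \emph{collaboration network} if each lists the other. A set $S$ has a nonnegative integer value $v(S)$, where $v(\emptyset)=0$ and every singleton has value below $T$. We consider two kinds of values.
\begin{itemize}
\item \emph{Additive.} Here $v(S)=\sum_{i\in S}v_i$, as in~\cite{KLT}. Researcher $i$ reports a sublist of her list and an integer value between $0$ and $v_i$.
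\item \emph{Submodular.} Here $v$ is monotone and submodular, and researchers report only sublists. The agency may query $v(S)$ for any $S$ that lies within one connected component of the reported network.
\end{itemize}
We write $I'\le I$ if the instance $I'$ can be reported when the truth is $I$.

A set is \emph{eligible} if it is connected and has value at least $T$. Let $\OPT$ be the largest value of $\avg(S)=v(S)/|S|$ over eligible sets, and let $k$ be the size of a set that attains it. Let $m$ be the smallest size of an eligible set, so $2\le m\le k$.

A \emph{mechanism} either funds nobody or awards a fraction $\sigma\in[0,1]$ of the grant to a set $W$ that is eligible according to the reports. Each member has utility $\sigma/|W|$, and all others have utility $0$. The agency's payoff is $\sigma\cdot\avg(W)$, so unspent money counts as lost. One may also read $\sigma$ as the probability of awarding the whole grant. The \emph{ratio} of a mechanism is the worst case, over instances with an eligible set, of $\OPT$ divided by the expected payoff under true reports. A \emph{fixed-grant} mechanism is deterministic and uses $\sigma=1$ whenever it funds someone.

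A mechanism is \emph{truthful} if no researcher can raise her expected utility by misreporting, whatever the others report. It is \emph{group strategyproof} if no coalition can misreport so that all its members strictly gain. A profile of reports is a \emph{strong equilibrium} if no coalition can change its reports so that all its members strictly gain.

Small consortia are never much worse than optimal ones:

\begin{lemma}\label{lem:tour}
Let $F(j)$ be the largest value of a connected set of size at most $j$. Then $\OPT\le 2F(j)/j$ for $1\le j\le m$. In particular, $\OPT\le 4T/m$.
\end{lemma}
\begin{proof}
Order the members of an optimal set $S$ of size $k$, and let $\omega_u\ge0$ be the marginal value of $u$ over her predecessors. Then $\omega(S)=v(S)$, and submodularity gives $\omega(A)\le v(A)$ for $A\subseteq S$. A closed walk around a spanning tree of $S$ has $2k-2\ge j$ positions. Each cyclic window of $j$ positions spans a connected set of size at most $j$, and each member lies in at least $j$ windows. Hence $j\,v(S)\le(2k-2)F(j)$. For the last claim, take $j=m-1\ge m/2$ and use $F(m-1)<T$.
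\end{proof}

\noindent{\bf The smallest-first protocol.} Give the whole grant to an eligible set of size $m$ with the largest value, breaking ties in a fixed order. By Lemma~\ref{lem:tour} with $j=m$, the ratio is at most $2$. Misreports cannot decrease $m$, so no winner can gain. Misreports by losers leave the winning set intact and promote no other set. The protocol is therefore group strategyproof, but finding its winner is NP-hard.

\medskip
\noindent{\bf The approximation protocol.} By Lemma~\ref{lem:tour}, any eligible set of size at most $\alpha m$ gives ratio $4\alpha$. For additive values, finding a small eligible set is the quota Steiner tree problem, which has a polynomial-time constant-factor approximation~\cite{Garg,JMP}. For submodular values on a star, it is a submodular cover problem, and the greedy algorithm gives $\alpha\le1+\ln T$~\cite{Wolsey}. These algorithms ignore incentives.

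\medskip
With a fixed grant, the two virtues cannot be combined.

\begin{theorem}\label{thm:fixed}
Let the values be additive and in $\{0,1\}$. Unless $\mathrm{P}=\mathrm{NP}$, no truthful polynomial-time fixed-grant mechanism has a finite ratio. Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time lottery over truthful fixed-grant mechanisms has a ratio polynomial in $n$.
\end{theorem}
\begin{proof}
Take a Set Cover instance. Create a researcher of value $1$ for each element, and one more called the hub. Call these researchers \emph{principals}, and let $T$ be their number. Create a researcher of value $0$ for each set, linked to the hub and to the elements of that set. In this instance $I$, the eligible consortia are exactly those formed by all the principals together with a cover.

Fix a minimum cover. Obtain $I'\le I$ by having every principal remove from her list the sets outside this cover. Then $I'$ has exactly one eligible consortium, of size $m$. Suppose a truthful fixed-grant mechanism funds it, so that each principal earns $1/m$.

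Restore the principals' lists one at a time. By truthfulness, the principal whose list is restored does not lose. In every outcome all principals earn the same amount, so none of them loses. Hence on $I$ the mechanism funds a consortium of size $m$, and so finds a minimum cover.

A mechanism of finite ratio must fund someone on $I'$. A lottery of ratio $\rho$ does so with probability at least $1/\rho$. It therefore finds a minimum cover on $I$ with at least that probability, and we can run it $O(\rho)$ times.
\end{proof}

\section{First Main Result: the Stipend Game for Arbitrary Networks}

Let $D$ be the largest diameter of a component of the network.

\begin{theorem}\label{thm:upper}
For additive values there is a deterministic, polynomial-time, group-strategyproof mechanism with partial grants whose ratio is $O(\log\min\{k,D+1\})$. Truthful reporting is a strong equilibrium, and all strong equilibria have the same outcome.
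\end{theorem}

We first reduce the theorem to a combinatorial problem, and then solve that problem.

\subsection{From size estimates to mechanisms}

An \emph{estimator} assigns to each set $X$ a number $\Phi_I(X)\in\mathbb{N}\cup\{\infty\}$ that depends only on the links and values inside $X$. We require three properties, where $[n]$ is the set of all researchers.
\begin{enumerate}
\item[(E1)] \emph{Monotonicity.} If $I'\le I$ and $X'\subseteq X$, then $\Phi_{I'}(X')\ge\Phi_I(X)$.
\item[(E2)] \emph{Small witnesses.} If $\Phi_I(X)<\infty$, some eligible $Y\subseteq X$ satisfies $|Y|\le\Phi_I(Y)=\Phi_I(X)$.
\item[(E3)] \emph{Accuracy $\alpha$.} If an eligible set exists, then $\Phi_I([n])\le\alpha m$.
\end{enumerate}

\noindent{\bf The stipend game.} On the reported instance, let
\[
\kappa(X)=\Phi(X)+\sum_{i\in X}2^{-i}.
\]
If $\Phi([n])=\infty$, fund nobody. Otherwise choose the unique set $W$ that minimizes $\kappa$, and pay each member $1/\kappa(W)$.

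\begin{lemma}\label{lem:stipend}
The stipend game is feasible, needs $n+1$ evaluations of $\Phi$, and has ratio at most $4\alpha+2$. It is group strategyproof, and every strong equilibrium has the truthful outcome.
\end{lemma}
\begin{proof}
By (E1), the sets with $\Phi(X)=\Phi([n])$ are closed under taking supersets. So $W$ is found by starting from $[n]$ and deleting $i=1,\dots,n$ in turn whenever this leaves $\Phi$ unchanged. No proper subset of $W$ has the same estimate. By (E2), $W$ is therefore eligible and $\sigma=|W|/\kappa(W)\le1$. The payoff is $v(W)/\kappa(W)\ge T/(\alpha m+1)$, and Lemma~\ref{lem:tour} gives the ratio.

If nobody is funded under true reports, then by (E1) nobody is funded under any reports. Otherwise let $\kappa$ and $W$ refer to the truth, and let $\kappa'$ refer to some other reports. Then $\kappa'\ge\kappa$ everywhere. If $\kappa'(W)=\kappa(W)$, the outcome is unchanged. This holds whenever all members of $W$ are truthful.

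In the remaining case some member of $W$ has lied, and $\kappa'(X)>\kappa(W)$ for every $X$. Every member of $W$ then earns less than $1/\kappa(W)$. So any lie that changes the outcome hurts one of the liars. Moreover, the lying members of $W$ all gain by jointly returning to the truth, so such a profile is not a strong equilibrium.
\end{proof}

As a first example, let $\Phi(X)=n$ if $X$ contains an eligible set, and $\Phi(X)=\infty$ otherwise. This also works for submodular values, with one query for each component of $X$. The payoff is at least $T/(n+1)$. Also $\OPT<T$, since singletons have value below $T$. Hence \emph{ratio $n+1$ is achievable truthfully and in polynomial time for submodular values on every network}.

\subsection{An estimator for additive values}

We define $\Phi(X)$ inside the network induced by $X$, whose hop distance we denote by $d$. Fix a root $r\in X$, a height $h\in\{1,\dots,\lceil\log_2n\rceil\}$, and a rate $\lambda>0$. Give researcher $u$ the \emph{budget} $b(u)=\min\{\lambda v_u,2^h\}$, and extend $b$ additively to sets.

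The \emph{$j$-clusters} of a set $Q$ are the components of the graph on $Q$ that joins $x$ and $y$ when $d(x,y)<2^j$. Paths may pass outside $Q$. The $0$-clusters are singletons, and any two clusters are nested or disjoint. For $0\le j<h$, call a $j$-cluster \emph{poor} if its budget is less than $\theta_j=2^{(j+h)/2}$. We will use
\begin{equation}\label{eq:geo}
\sum_{0\le j<h}\frac{2^j}{\theta_j}=\sum_{0\le j<h}\frac{\theta_j}{2^h}<\frac1{\sqrt2-1}<3 .
\end{equation}
The \emph{charge} of $A\subseteq Q$ is
\[
c_Q(A)=\sum_{0\le j<h}2^j\cdot\#\{\text{poor $j$-clusters of $Q$ contained in $A$}\}.
\]
Call $Q$ \emph{viable} if $r\in Q$, the set $Q$ is a single $h$-cluster, and $c_Q(A)\le b(A)$ for every $A\subseteq Q\setminus\{r\}$.

Informally, a viable set can pay for its own connections. We waive the charge of clusters that are not poor so that a large viable set can be assembled in small steps.

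\begin{lemma}\label{lem:viable}
\begin{enumerate}
\item[(a)] A viable set stays viable if distances decrease or budgets increase.
\item[(b)] If $P,A\subseteq Q$, then $c_Q(A)\le c_P(A\cap P)+c_Q(A\setminus P)$.
\item[(c)] Start with any set $Q\ni r$ and repeat the following \emph{peeling} steps while possible. Discard everyone outside the $h$-cluster of $r$. If some cluster $C\not\ni r$ of level below $h$ has $c_Q(C)>b(C)$, discard an inclusion-minimal such cluster. The result is viable and contains every viable subset of the starting set.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each new poor $j$-cluster is a union of old poor $j$-clusters. So no charge increases.

(b) A poor $j$-cluster of $Q$ inside $A$ either avoids $P$ or contains a poor $j$-cluster of $P$ inside $A\cap P$.

(c) The maximal clusters of level below $h$ inside a set $A$ partition $A$, and their charges add up to $c_Q(A)$. So if $c_Q(A)>b(A)$, the same holds for some cluster inside $A$. Hence the final set is viable.

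Now let $P$ be a viable subset of the current set. The first step discards none of $P$. Suppose the second step discards a cluster $C$ that meets $P$. Minimality gives $c_Q(C\setminus P)\le b(C\setminus P)$, and viability gives $c_P(C\cap P)\le b(C\cap P)$. By (b), $c_Q(C)\le b(C)$, a contradiction.
\end{proof}

Let $i_0=-\lceil\log_2T\rceil$. For $i_0\le i\le h$, let $Q_i$ be the greatest viable subset of $X$ at rate $2^i$. These sets grow with $i$. Put
\[
\Psi_{r,h}(X)=2^h+\sum_{i=i_0}^{h}2^i\,\bigl(T-v(Q_i)\bigr)^+
\]
if $v(Q_h)\ge T$, and $\Psi_{r,h}(X)=\infty$ otherwise. Our estimator is
\[
\Phi(X)=\Bigl\lceil20\min_{r,h}\Psi_{r,h}(X)\Bigr\rceil,\qquad \Phi(\emptyset)=\infty .
\]
Peeling computes it in time polynomial in $n$ and $\log T$, and Lemma~\ref{lem:viable}(a) gives (E1). We next prove (E3).

\begin{lemma}\label{lem:accuracy}
The estimator has accuracy $\alpha=40+80\lceil\log_2\min\{k,D+1\}\rceil$.
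\end{lemma}
\begin{proof}
Let $S$ be an eligible set of size $m$, and let $r\in S$. Take the least $h$ for which all distances between members of $S$ are below $2^h$. Then $1\le h\le\lceil\log_2\min\{m,D+1\}\rceil$ and $2^h\le2m$.

Peel $S$ at rate $2^h$, peel what remains at rate $2^{h-1}$, and continue down to rate $2^{i_0}$. Throughout, measure distances in the whole network. What remains after rate $2^i$ is contained in $Q_i$.

The first peeling step never discards anyone. Nor is a researcher $u$ with $2^iv_u\ge2^h$ discarded at rate $2^i$, since $\{r,u\}$ is then viable. This has two consequences. First, $Q_h$ contains all members of $S$ of positive value, so $v(Q_h)\ge T$. Second, a cluster $C$ discarded at rate $2^i$ has $2^iv(C)=b(C)<c(C)$, where $c(C)$ is its charge at that moment. Such a cluster is missing only at rates up to $2^i$. Therefore
\[
\sum_i2^i\bigl(T-v(Q_i)\bigr)^+\le2\sum_{C\text{ discarded}}c(C).
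\]

Fix $j$, and consider all the $j$-clusters counted in these charges. When one of them was discarded, it was at distance at least $2^j$ from everyone else then present. So they are at distance at least $2^j$ from each other and from $r$. A closed walk of length $2m-2$ visits all of $S$, so there are at most $2m/2^j$ of them. Summing over $j$ gives $\sum_Cc(C)\le2mh$. Hence $\Psi_{r,h}([n])\le2m+4mh$.
\end{proof}

\subsection{Constructing a small witness}

It remains to prove (E2). The first $Q_i$ that reaches the threshold may overshoot it greatly. The next lemma lets us stop in time.

\begin{lemma}\label{lem:step}
If $P\subsetneq Q$ are viable at the same rate, there is a viable $R$ with $P\subsetneq R\subseteq Q$ and $b(R\setminus P)\le4\cdot2^h$.
\end{lemma}
\begin{proof}
We first prove the following claim by induction on $j<h$. Let $C$ be a $j$-cluster of $Q$, let $x\in C$, and let $0\le\eta\le b(C)$. Then there is $C'\subseteq C$ such that:
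\begin{enumerate}
\item $C'$ contains $x$ and forms a single $j$-cluster;
\item for $l\le j$, every poor $l$-cluster of $C'$ is an $l$-cluster of $Q$;
\item $\eta\le b(C')\le\eta+2^h+\theta_1+\dots+\theta_j$.
\end{enumerate}
If $j=0$ or $C$ is poor, then $b(C)\le2^h$ and we take $C'=C$.

Otherwise let $\eta'=\max\{\eta,\theta_j\}\le b(C)$. Order the $(j-1)$-clusters in $C$ as $C_1,C_2,\dots$ so that $C_1$ contains $x_1=x$, and each later $C_s$ has a member $x_s$ at distance below $2^j$ from an earlier cluster. Take the first $s$ with $b(C_1\cup\dots\cup C_s)\ge\eta'$. Apply the induction hypothesis to $C_s$ and $x_s$, with target $\eta'-b(C_1\cup\dots\cup C_{s-1})$, to obtain $C_s'$. Put
\[
C'=C_1\cup\dots\cup C_{s-1}\cup C_s'.
\]
This set is a single $j$-cluster and is not poor. Its clusters of lower levels are those of its parts. Property 3 holds because $\eta\le\eta'\le\eta+\theta_j$. This proves the claim.

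Now take $x\in Q\setminus P$ closest to $P$, and let $2^j\le d(x,P)<2^{j+1}$. Since $Q$ is a single $h$-cluster, $j<h$. By the choice of $x$, the $j$-cluster $C$ of $Q$ containing $x$ avoids $P$. Apply the claim with $\eta=0$, and put $R=P\cup C'$. Then $R$ is a single $h$-cluster, and $b(C')\le4\cdot2^h$ by \eqref{eq:geo}.

A cluster of $R$ that avoids $P$ has level at most $j$ and is a cluster of $C'$. By property 2, $c_R(A\setminus P)\le c_Q(A\setminus P)\le b(A\setminus P)$ for all $A\subseteq R$. Lemma~\ref{lem:viable}(b) and the viability of $P$ now show that $R$ is viable.
\end{proof}

Viable sets rely on paths through other researchers, and a witness must include enough of them. Say that $P$ is \emph{viable within} $Y\supseteq P$ if it is viable when distances are measured in the network induced by $Y$.

\begin{lemma}\label{lem:wire}
Fix a rate. Let $R$ be viable, and let $P\subseteq R$ be viable within a connected set $Y\subseteq X$. Then $R$ is viable within a connected set $Y'$ with $Y\subseteq Y'\subseteq X$ and $|Y'|\le|Y|+4b(R\setminus P)$.
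\end{lemma}
\begin{proof}
Let $A=R\setminus P$, and let $n_j$ be the number of $j$-clusters of $R$ inside $A$. Note that $n_h=0$. In the complete graph on $R$ with lengths $d$, contract $P$ to a point and take a minimum spanning tree. By Kruskal's algorithm, the tree edges shorter than $2^j$ form $n_j+1$ components: the $n_j$ clusters, and one component containing $P$. So exactly $n_j$ tree edges have length at least $2^j$.

An integer length in $[2^j,2^{j+1})$ is at most $1+2+\dots+2^j$. Also, at most $b(A)/\theta_j$ of the $j$-clusters inside $A$ are not poor. Hence the total length of the tree is at most
\[
\sum_{j<h}2^jn_j\le c_R(A)+b(A)\sum_{j<h}\frac{2^j}{\theta_j}\le4b(A).
\]
Form $Y'$ by adding to $Y$ a shortest path for every tree edge. This set is connected, contains $R$, and obeys the size bound.

Within $Y'$, tree edges keep their lengths and no distance is smaller than $d$. So for each $j\le h$, the $j$-clusters of $R$ that avoid $P$ are unchanged. In particular, subsets of $A$ keep their charges, and no $h$-cluster avoids $P$. The set $P$ is viable within $Y'$ by Lemma~\ref{lem:viable}(a). Applying Lemma~\ref{lem:viable}(b) within $Y'$ shows that $R$ is too.
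\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:stipend} and~\ref{lem:accuracy}, it suffices to prove (E2). Let $r,h$ attain the finite minimum $\Psi=\Psi_{r,h}(X)$. Put $Q_{i_0-1}=\{r\}$, and let $t$ be the first index with $v(Q_t)\ge T$.

At rate $2^t$, use Lemma~\ref{lem:step} repeatedly to enlarge $Q_{t-1}$ inside $Q_t$. Stop at the first set $R$ with $v(R)\ge T$. Then, at that rate,
\[
b(R\setminus Q_{t-1})\le2^t\bigl(T-v(Q_{t-1})\bigr)+4\cdot2^h .
\]
For $i<t$ we have $b(Q_i\setminus Q_{i-1})\le2^i(T-v(Q_{i-1}))$ at rate $2^i$.

Starting from $Y=\{r\}$, apply Lemma~\ref{lem:wire} along the chain
\[
\{r\}\subseteq Q_{i_0}\subseteq\dots\subseteq Q_{t-1}\subseteq R
\]
at the rates $2^{i_0},\dots,2^t$. The final set $Y$ is connected and contains $R$, so it is eligible. Since $2^{i_0}T\le1$ and $\Psi\ge2^h\ge2$,
\[
|Y|\le1+16\cdot2^h+4\sum_{i=i_0}^t2^i\bigl(T-v(Q_{i-1})\bigr)
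\le5+16\cdot2^h+8(\Psi-2^h)\le20\Psi .
\]
Within $Y$, each $Q_i$ with $i<t$ is viable at rate $2^i$, and $R$ is viable at all rates from $2^t$ upward. So $\Psi_{r,h}(Y)\le\Psi$. Together with (E1), this gives $|Y|\le\Phi(Y)=\Phi(X)$.
\end{proof}

\section{Second Main Result: Hardness for Submodular Values}

For $\Gamma\ge1$, call a mechanism \emph{$\Gamma$-truthful} if no misreport gives a researcher more than $\Gamma$ times her truthful expected utility. A \emph{star} may include isolated researchers.

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1)$ and $\Gamma\ge1$, and let $n$ be sufficiently large. Consider a randomized $\Gamma$-truthful mechanism for submodular values, with partial grants allowed. If it makes at most $\exp(n^{\epsilon/4})$ queries, each within a component of the reported network, then its ratio is at least $n^{1-\epsilon}$.

This holds on stars in which only the center is strategic and all values are integers bounded by a polynomial in $n$, whose degree depends on $\epsilon$ and $\Gamma$.
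\end{theorem}

The idea is to hide a better set of leaves among the center's partners. The mechanism cannot find this set, but the center could point to it by concealing everyone else. So she must be paid as if it had been found, even when it does not exist. We repeat the argument inside the hidden set. Each repetition divides the number of leaves by $4p$ and the size of an eligible consortium by at least $p/6$, for a large constant $p$. These factors have nearly the same logarithm, which gives the exponent $1-\epsilon$.

\subsection{A self-similar family of functions}

Fix an integer $p\ge36$ with $p/(6\Gamma)\ge(4p)^{1-\epsilon/3}$, and let $L=2p$. For $x,y\ge0$, define
\[
\chi(x)=\begin{cases}e^{-x}&x\le1,\\(2-x)^+/e&x\ge1,\end{cases}
\qquad
\beta(x,y)=\bigl(\chi(x)e^{-y}-e^{-L}\bigr)^+,
\]
\[
G(x,y)=\int_1^\infty\ell^{-p-1}\beta(x/\ell,y/\ell)\,d\ell .
\]
The function $\chi$ is convex, nonincreasing, and lies between $0$ and $e^{-x}$. One should read $G(x,y)$ as the value still missing from a consortium with $x$ units of hidden leaves and $y$ units of ordinary leaves. Write $Z_0(s)=G(0,s)$ and $Z_1(s)=G(s,0)$, and let
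\[
\mu_0=\int_0^\infty u^{p-1}\beta(0,u)\,du,\qquad
\mu_1=\int_0^\infty u^{p-1}\beta(u,0)\,du,\qquad
\delta=\frac{\mu_1}{\mu_0}.
\]

\begin{lemma}\label{lem:analytic}
\begin{enumerate}
\item[(a)] If $x\le\max\{1,(x+y)/L\}$, then $G(x,y)=Z_0(x+y)$.
\item[(b)] $Z_0(s)=\mu_0s^{-p}$ for $s\ge L$, and $0<\delta\le(6/p)^p$.
\item[(c)] The function $H=Z_1-\delta Z_0$ is convex and nonincreasing, and it vanishes on $[L,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $\ell\ge1$. If $x\le\ell$, then $\beta(x/\ell,y/\ell)=\beta(0,(x+y)/\ell)$ by definition. If $x>\ell$, the hypothesis gives $x+y\ge Lx>L\ell$, and both sides are zero.

(b) The substitution $u=s/\ell$ gives, for $s>0$,
\begin{equation}\label{eq:scale}
\int_0^\infty\ell^{-p-1}\beta(0,s/\ell)\,d\ell=\mu_0s^{-p},\qquad
\int_0^\infty\ell^{-p-1}\beta(s/\ell,0)\,d\ell=\mu_1s^{-p}.
\end{equation}
The range $\ell<1$ contributes nothing to the first integral when $s\ge L$, and nothing to the second when $s\ge2$. This gives the formula for $Z_0$. Next, $0<\mu_1\le2^p/p$. On $[0,p]$ we have $\beta(0,u)\ge e^{-p}/2$, so $\mu_0\ge(p/e)^p/(2p)$. Hence $\delta\le2(2e/p)^p\le(6/p)^p$.

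(c) For $s\ge2$, equation \eqref{eq:scale} gives
\[
H(s)=\delta\bigl(\mu_0s^{-p}-Z_0(s)\bigr)=\delta\int_0^1\ell^{-p-1}\beta(0,s/\ell)\,d\ell .
\]
This is convex in $s$ and vanishes for $s\ge L$.

On $[0,3]$ we have $Z_0''(s)=\int_1^\infty\ell^{-p-3}e^{-s/\ell}\,d\ell\le1/(p+2)$. Split the integral defining $Z_1$ at $\ell=3$. The part with $\ell\le3$ is convex. On $[0,3]$, the other part has second derivative
\[
\int_3^\infty\ell^{-p-3}e^{-s/\ell}\,d\ell\ge\frac{3^{-p-2}}{e(p+2)}\ge\frac{6^{-p}}{p+2}\ge\frac{\delta}{p+2}.
\]
So $H$ is convex on $[0,3]$ as well. The two intervals overlap, so $H$ is convex on $[0,\infty)$. A convex function that is eventually zero is nonincreasing.
\end{proof}

Part (c) is what allows repetition. On hidden leaves, $G$ equals a smaller copy $\delta Z_0$ of the original curve plus a convex term that affects only small sets. We can hide a new set inside that copy. For $t\ge0$, let
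\[
G_t(x,y)=\frac{1-\delta^t}{1-\delta}\,H(x+y)+\delta^tG(x,y),\qquad Z_t(s)=G_t(0,s).
\]
This agrees with the earlier $Z_0$ and $Z_1$. Lemma~\ref{lem:analytic} and the identity $G(s,0)=H(s)+\delta Z_0(s)$ give
\begin{align}
G_t(x,y)&=Z_t(x+y)\quad\text{if }x\le\max\{1,(x+y)/L\},\label{eq:hide}\\
G_t(s,0)&=Z_{t+1}(s),\label{eq:restrict}\\
Z_t(L)&=\delta^t\mu_0L^{-p}.\label{eq:end}
\end{align}
By \eqref{eq:hide} and \eqref{eq:restrict}, all the $Z_t$ agree on $[0,1]$.

\begin{lemma}\label{lem:super}
For every set $X$ and every $w>0$, the set function $S\mapsto G_t(|S\cap X|/w,\,|S\setminus X|/w)$ is nonincreasing and supermodular.
\end{lemma}
\begin{proof}
A set function $f$ has these two properties exactly when each drop $\Delta_if(S)=f(S)-f(S\cup\{i\})$, for $i\notin S$, is nonnegative and nonincreasing in $S$. This holds for convex nonincreasing functions of $|S|$, of $|S\cap X|$, or of $|S\setminus X|$. It is preserved by three operations.
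\begin{enumerate}
\item Taking nonnegative sums and integrals.
\item Multiplying two nonnegative functions, because
\[
\Delta_i(fg)(S)=f(S)\,\Delta_ig(S)+g(S\cup\{i\})\,\Delta_if(S).
\]
\item Passing from $f$ to $(f-a)^+$, whose drop is $\min\{\Delta_if(S),(f(S)-a)^+\}$.
\end{enumerate}
These operations build $G_t$ from $\chi$, $e^{-y}$ and $H$.
\end{proof}

\subsection{Analysis of the ratio on stars}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w=\lceil n^{\epsilon/3}\rceil$, and let $\tau$ be the largest integer with $Lw(4p)^\tau\le n-1$. For large $n$ we have $\tau\ge1$. Put
\[
\zeta=Z_\tau(L),\qquad K=\frac{n^2+1}{\zeta},\qquad
\val(z,s)=\bigl\lfloor K(Z_0(0)-z)\bigr\rfloor+s(2n-s).
\]
If $f$ is one of the functions in Lemma~\ref{lem:super}, then $S\mapsto\val(f(S),|S|)$ is integer valued, zero on the empty set, and strictly increasing. It is also submodular: rounding changes each second difference by less than $2$, and the last term contributes $-2$. Its values are polynomially bounded, because $\delta$ is a constant and $\tau=O(\log n)$.

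Write $g_t(s)=\val(Z_t(s/w),s)$, and set $T=g_\tau(Lw)$. The number $\gamma=g_t(1)$ does not depend on $t$, and $\gamma<T$.

\medskip
\noindent\emph{The instances.} One researcher is the center, and everyone else lists only her. Fix a set $X_0$ of $Lw(4p)^\tau$ other researchers. For $t<\tau$, let $X_{t+1}$ be a uniformly random subset of $X_t$ of size $|X_t|/(4p)$. We define instances $I_t$ for $t\le\tau$ and $J_t$ for $t<\tau$. In both, the center lists $X_t$. The value of $S\subseteq X_t$ is
\[
g_t(|S|)\ \text{ in }I_t,\qquad
\val\Bigl(G_t\Bigl(\frac{|S\cap X_{t+1}|}w,\frac{|S\setminus X_{t+1}|}w\Bigr),|S|\Bigr)\ \text{ in }J_t .
\]
The center adds $0$ to any set, and each isolated researcher adds $\gamma$. All these values are monotone and submodular. Every singleton other than the center has value $\gamma$.

Let $U_t$ be the center's expected utility in $I_t$, over the random sets and the mechanism's coins.

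\medskip
\noindent\emph{One step of the chain.} Suppose that in $J_t$ the center lists only $X_{t+1}$. By \eqref{eq:restrict}, the reports and the answers to all permitted queries are then those of $I_{t+1}$. By $\Gamma$-truthfulness, her expected utility in $J_t$ is at least $U_{t+1}/\Gamma$.

Now fix $X_t$ and the coins. The queries made on $I_t$ do not depend on $X_{t+1}$. For one such query, let $S$ be its intersection with $X_t$. By \eqref{eq:hide}, it has the same answer in $J_t$ unless
\[
|S\cap X_{t+1}|>a,\qquad\text{where }a=\max\{w,|S|/L\}.
\]
The variable $|S\cap X_{t+1}|$ is hypergeometric with mean $|S|/(2L)\le a/2$. The Chernoff bound applies to sampling without replacement~\cite{Hoeffding}, and bounds this probability by $e^{-a/6}\le e^{-w/6}$. So the runs on $I_t$ and $J_t$ differ with probability at most $\xi=\exp(n^{\epsilon/4}-w/6)$. Utilities lie in $[0,1]$, so $U_t\ge U_{t+1}/\Gamma-\xi$. For large $n$ we have $\tau\xi\le1/n$, and therefore
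\begin{equation}\label{eq:chain}
U_0\ge\Gamma^{-\tau}U_\tau-1/n .
\end{equation}

\noindent\emph{The two ends.} Let $\rho$ be the ratio of the mechanism. In $I_\tau$, the only eligible set is the center with all $Lw$ of her leaves. The expected fraction awarded to it is at least $1/\rho$. Hence $U_\tau\ge1/(2\rho Lw)$.

In $I_0$, an eligible set with $s$ leaves has $g_0(s)\ge T$. This implies
\[
Z_0(s/w)\le\zeta+(n^2+1)/K=2\zeta .
\]
Let $\Lambda=(p/6)^\tau\ge2$. Lemma~\ref{lem:analytic}(b) and \eqref{eq:end} give
\[
Z_0(L\Lambda/2)=2^p\Lambda^{-p}\mu_0L^{-p}\ge2^p\zeta>2\zeta .
\]
Since $Z_0$ is nonincreasing, $s>Lw\Lambda/2$. Even with the whole grant, then, $U_0\le2/(Lw\Lambda)$.

Substitute both bounds in \eqref{eq:chain}, and use $Lw\Lambda\le n$. We obtain
\[
\rho\ge\frac16\Bigl(\frac p{6\Gamma}\Bigr)^\tau\ge\frac16\bigl((4p)^\tau\bigr)^{1-\epsilon/3}.
\]
By the choice of $\tau$, we have $(4p)^\tau=\Omega(n^{1-\epsilon/3})$. So $\rho=\Omega(n^{1-2\epsilon/3})$, which exceeds $n^{1-\epsilon}$ for large $n$.
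\end{proof}

\subsection{Additional Issues}\label{sec:issues}

\subsubsection{The permitted queries}
The restriction on queries is used in one place. Once the center conceals a partner, the agency cannot evaluate that partner jointly with the remaining ones. This fits the view in~\cite{KLT} that value arises among researchers who agree to work together. We make no claim about an agency that can also evaluate sets spread over several components.

\subsubsection{Computing equilibria of the earlier games}
The instance $I$ of Theorem~\ref{thm:fixed} also shows that finding a strong-equilibrium winner is NP-hard in both the consensual game and the MAGNET game of~\cite{KLT}. All eligible sets in $I$ contain the principals, so at most one of them can form. Appeals can add only researchers of value $0$, so they are rejected. Unless the winner has size $m$, the members of a smallest eligible set all gain by proposing it. Every strong equilibrium therefore reveals a minimum set cover.

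\section{Conclusions and Future Work}

Incentives and computation are each easy to handle in the settings we studied, and the main losses come from their combination. For additive values, the freedom to keep part of the grant turns an unbounded loss into at most a logarithmic one. For submodular values in our query model, the loss is almost linear even with that freedom.

We have not determined the best ratio for additive values, and we have no superconstant lower bound there. Is there a polynomial-time estimator of constant accuracy? By Lemma~\ref{lem:stipend}, it would give a constant ratio. Does Theorem~\ref{thm:lower} have a version for explicitly described values, along the lines of~\cite{DoV}? Where do coverage values fall between the two cases? Finally, can the researchers compute the stipend themselves, by a fast distributed protocol?

\begin{thebibliography}{99}\small
\bibitem{CGG} R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division: allocating divisible items without payments. EC 2013.
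\bibitem{D09} S. Dobzinski. A note on the power of truthful approximation mechanisms. arXiv:0907.5219.
\bibitem{D11} S. Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. STOC 2011. arXiv:1011.1830.
\bibitem{DoV} S. Dobzinski and J. Vondr\'ak. The computational complexity of truthfulness in combinatorial auctions. EC 2012. arXiv:1202.2789.
\bibitem{DG} S. Dughmi and A. Ghosh. Truthful assignment without money. EC 2010.
\bibitem{DuV} S. Dughmi and J. Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. FOCS 2011. arXiv:1109.1055.
\bibitem{FS} J. Farrell and S. Scotchmer. Partnerships. \emph{Quarterly Journal of Economics} 103, 1988.
\bibitem{Garg} N. Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. STOC 2005.
\bibitem{GW} M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing} 24, 1995.
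\bibitem{GL} J. Green and J.-J. Laffont. Partially verifiable information and mechanism design. \emph{Review of Economic Studies} 53, 1986.
\bibitem{HR} J. Hartline and T. Roughgarden. Optimal mechanism design and money burning. STOC 2008.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.
\bibitem{IW} M. Imase and B. Waxman. Dynamic Steiner tree problem. \emph{SIAM Journal on Discrete Mathematics} 4, 1991.
\bibitem{JV} K. Jain and V. Vazirani. Applications of approximation algorithms to cooperative games. STOC 2001.
\bibitem{JMP} D. Johnson, M. Minkoff and S. Phillips. The prize collecting Steiner tree problem: theory and practice. SODA 2000.
\bibitem{KLT} S. Kutten, R. Lavi and A. Trehan. Composition games for distributed systems: the EU grant games. AAAI 2013. arXiv:1105.5255.
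\bibitem{MS} H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. \emph{Economic Theory} 18, 2001.
\bibitem{NR} N. Nisan and A. Ronen. Algorithmic mechanism design. \emph{Games and Economic Behavior} 35, 2001.
\bibitem{PSS} C. Papadimitriou, M. Schapira and Y. Singer. On the hardness of being truthful. FOCS 2008.
\bibitem{PT} A. Procaccia and M. Tennenholtz. Approximate mechanism design without money. EC 2009.
\bibitem{Wolsey} L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica} 2, 1982.
\end{thebibliography}

\end{document}
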